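# Efficient estimation of the prior in empirical Bayes PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes PCA learns the distribution of the principal components by reducing the data matrix to two Gaussian compound decision problems. The resulting estimate is known to be consistent. We determine how much information the matrix holds about this distribution, and whether the reduction loses any. In the rank-$k$ spiked model with bounded priors, at almost every super-critical signal, we prove that the marginal likelihood is locally asymptotically normal, compute its Fisher information, and show that maximum likelihood is efficient. No latent variable can be estimated consistently in this regime.

The information splits exactly. For the shape of the priors, meaning every feature unchanged by linear maps, the matrix carries the same information as two independent i.i.d. compound decision samples. For the signal strengths there is an explicit interaction term, and in rank one the leading singular value is strictly inefficient. Whenever EB-PCA is Bayes-optimal to first order, a cross-fitted version attains the semiparametric efficiency bound for shape.

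## 1 Introduction

When principal components analysis (PCA) is applied to genotypes or single cells, the scientific target is often the distribution of the PC coordinates, such as the proportions of its clusters or the weight of its tails. In high dimensions, the sample PCs show this distribution only through noise that does not vanish. The EB-PCA method of Zhong, Su and Fan [ZSF22] treats the iterates of Approximate Message Passing (AMP) as independent Gaussian observations of the true coordinates, and fits a prior to them. Those authors proved that the fitted prior is consistent. We ask how accurately the prior can be learned, and whether replacing a matrix by two Gaussian sequences discards information.

Consider first the rank-one model
$$Y=uv^\top/\sqrt n+Z\in\mathbb R^{n\times d},\qquad d/n\to\gamma,$$
where $u$ and $v$ have i.i.d. entries from unknown priors $\bar\pi$ and $\pi$, and $Z$ is standard Gaussian. The likelihood of $(\bar\pi,\pi)$ is an integral over $n+d$ coupled variables. Its logarithm is known up to $o(n)$, but inference depends on its increments up to $o(1)$.

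Let $\bar Qn$ and $Qn$ be the asymptotic squared norms of the posterior means of $u$ and $v$, once the global sign is fixed. These define two compound decision models,
$$h=Qu_i+Q^{1/2}z,\qquad h'=\bar Qv_j+\bar Q^{1/2}z',\qquad z,z'\sim\mathcal N(0,1).$$
There are three main findings.

1. **The likelihood is regular.** At almost every super-critical signal strength, the model is locally asymptotically normal (LAN) at rate $\sqrt n$. The maximum likelihood estimator is efficient and Wilks's theorem holds. This includes regimes where AMP is not Bayes-optimal.

2. **For shape, the reduction is exact.** For any feature of the priors that is unchanged by rescaling, the efficient information in $Y$ equals that in $n$ independent draws of $h$ and $d$ independent draws of $h'$, with their scales unknown. Dependence affects only the signal strength $s$. If $\bar\iota$ and $\iota$ are the informations for log-scale in one draw of $h$ and of $h'$, then the information for $\log s$ is $n\mathcal J$, where
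$$\frac1{\mathcal J}=\frac1{\bar\iota}+\frac1{\gamma\iota}-\frac1{\bar QQ}.\tag{1.1}$$

3. **Cross-fitting makes EB-PCA efficient.** Projecting held-out rows on the EB-PCA estimate of $v$ gives an exact compound decision sample. Averaging ordinary estimators over many folds attains the efficiency bound for shape. No rate of convergence is required of EB-PCA.

Section 2 describes the rank-$k$ model and the method. Section 3 states the results, which are proved in the appendices.

### 1.1 Related literature

EB-PCA builds on Bayes AMP with spectral initialization [MV21]. Variational approximations to the marginal likelihood of a matrix are used in [WS21, WWB25]. Rates for nonparametric empirical Bayes under Gaussian dependence appear in [HZ26]. These works do not give an information bound for the prior in PCA.

The limit of the normalized log-likelihood was found in [Mio17, Ree20, CMX22]. Its constant-order fluctuations below the recovery threshold, against pure noise, are studied in [EKJ20]. Above the spectral threshold, [DJO14] proves LAN in a related model for the experiment that retains only the eigenvalues.

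Asymptotic normality of maximum likelihood is known for block models [BCCZ13, BKM20] and latent factor models [CX26] when the latent variables can be recovered. In the block models, the information is then that of the complete data. For empirical Bayes regression, [LD26] proves efficiency when the number of covariates is small relative to the sample size. In our regime each latent variable keeps a non-degenerate posterior, and the coupling between them does not vanish.

We use Talagrand's cavity interpolation [Tal11], in the planted form of [EKJ20]. The three-part decomposition of overlap fluctuations goes back to de Almeida and Thouless [AT78]. The passage from LAN to maximum likelihood follows [IH81]. Cross-fitting is classical [Sch86, CCD+18], but its usual analysis needs a nuisance estimate that converges to a fixed target. Here the estimated PCs remain random, so the covariances between folds must be controlled directly.

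## 2 The cross-fitted EB-PCA method

### 2.1 Model

We observe
$$Y=X+Z,\qquad X=UV^\top/\sqrt n\in\mathbb R^{n\times d},\qquad d=\gamma n+O(1).\tag{2.1}$$
The rows of $U$ and $V$ are independent draws from priors $\bar\pi$ and $\pi$ on $\mathbb R^k$, and $Z$ has i.i.d. $\mathcal N(0,1)$ entries. Both $k$ and $\gamma$ are fixed. The substitution $(u,v)\mapsto(Au,A^{-\top}v)$ leaves $X$ unchanged, so we normalize the true priors by
$$\mathbb E[uu^\top]=\mathbb E[vv^\top]=S=\operatorname{diag}(s_1,\dots,s_k).\tag{2.2}$$
Then $Y/\sqrt n$ is the matrix studied in [ZSF22], with signal strengths $s_l$.

### 2.2 The compound decision models

For $Q\succeq0$, the *row model* is
$$h=Qu+Q^{1/2}z,\qquad u\sim\bar\pi,\quad z\sim\mathcal N(0,\mathrm{Id}).$$
For a compactly supported measure or Schwartz distribution $\nu$, set
$$N_\nu(h)=\int e^{h^\top u-u^\top Qu/2}\,\nu(du),\qquad N=N_{\bar\pi},\qquad p(u\mid h)=\frac{e^{h^\top u-u^\top Qu/2}}{N(h)}.$$
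Let $\bar m(h)$ and $\bar\Sigma(h)$ be the posterior mean and covariance of $u$. Put $\psi_{\bar\pi}(Q)=\mathbb E\log N(h)$ and $F_{\bar\pi}(Q)=\mathbb E[\bar m\bar m^\top]$. It is standard that $\psi_{\bar\pi}$ is convex with gradient $F_{\bar\pi}/2$, and that $F_{\bar\pi}$ has derivative $x\mapsto\mathbb E[\bar\Sigma x\bar\Sigma]$.

The *column model* has prior $\pi$ and signal-to-noise matrix $\bar Q$. Its posterior moments are $m$ and $\Sigma$. The fixed points of the EB-PCA state evolution solve
$$\bar Q=F_{\bar\pi}(Q),\qquad Q=\gamma F_\pi(\bar Q).\tag{2.3}$$

A perturbation of $\bar\pi$ with derivative $\nu$, holding $Q$ fixed, has score $\bar\varphi=N_\nu/N$ in the row model. Let $\bar e_A$ be the score of the perturbation $u\mapsto u+\theta Au$. We call $\bar\varphi$ a *shape score* if it is orthogonal to every $\bar e_A$. The column analogues are $\varphi$ and $e_A$.

### 2.3 Cross-fitting

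A *shape functional* satisfies $\kappa(A\bar\pi)=\kappa(\bar\pi)$ for all invertible $A$, where $A\bar\pi$ is the law of $Au$. Cluster proportions and standardized kurtosis are examples. Let $\hat\kappa$ be an estimator of $\kappa$ from i.i.d. observations $x_i=Mu_i+z_i$ with $M$ unknown. We require it to be invariant under a common orthogonal transformation of the $x_i$.

**Algorithm 1 (Cross-fitted EB-PCA).**

1. Split the rows $y_1,\dots,y_n$ into $K$ folds of size $n/K+O(1)$.
2. For each fold $B$, run $T$ iterations of EB-PCA on the rows outside $B$. Let $W_B\in\mathbb R^{d\times k}$ be an orthonormal basis for the estimated right PCs.
3. Apply $\hat\kappa$ to the sample $x_i=W_B^\top y_i$, $i\in B$.
4. Return the average $\hat\kappa_{\rm CF}$ of the $K$ estimates.

EB-PCA is run as analyzed in [ZSF22], with the class of all priors on a sufficiently large ball. Given $V$ and the rows outside $B$, the sample in step 3 follows the compound decision model exactly, with $M_B=W_B^\top V/\sqrt n$. Functionals of $\pi$ are estimated by transposing $Y$.

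## 3 Theoretical guarantees

### 3.1 Assumptions

For $\bar P,P\succeq0$, define the potential
$$\mathcal F(\bar P,P)=\tfrac12\operatorname{Tr}\bar PP-c_{\bar\pi}(\bar P)-\gamma c_\pi(P/\gamma),\qquad c_\pi(P)=\sup_{H\succeq0}\{\tfrac12\operatorname{Tr}HP-\psi_\pi(H)\}.\tag{3.1}$$
A positive-definite maximizer $(\bar Q,Q)$ solves (2.3), as shown in Appendix A.2. From now on, the row and column models are taken at this maximizer. Define linear maps on $k\times k$ matrices by
$$\bar{\mathcal R}x=\mathbb E[\bar\Sigma x\bar\Sigma],\qquad\bar{\mathcal A}x=\bar{\mathcal R}x-\mathbb E[\bar\Sigma x^\top\bar m\bar m^\top],$$
$$\mathcal Rx=\gamma\mathbb E[\Sigma x\Sigma],\qquad\mathcal Ax=\mathcal Rx-\gamma\mathbb E[\Sigma x^\top mm^\top].$$

**Assumption 3.1.**

(a) The priors have compact supports and nonsingular covariances.

(b) $s_1>\dots>s_k>\gamma^{-1/4}$.

(c) $\mathcal F$ has a unique maximizer, this maximizer is positive definite, and $\mathcal R\bar{\mathcal R}$ has spectral radius $\varrho<1$.

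Part (b) is the condition used in [ZSF22]. Part (c) excludes phase transitions, and it holds almost everywhere.

**Proposition 3.2.** *Fix priors satisfying (a). For Lebesgue-almost every invertible $A$, if the normalized form of $(A\bar\pi,\pi)$ satisfies (b), then it satisfies (c).*

In a *smooth family*, $\bar\pi_\theta$ is the law of $u_\theta(\omega)$, where the label $\omega$ has density $w_\theta$ with respect to a fixed probability measure. The functions $u_\theta$ and $\log w_\theta$ and their first three derivatives in $\theta\in\mathbb R^p$ are uniformly bounded. The same holds for $\pi_\theta$, and the true parameter is $\theta=0$. This covers mixtures with free atoms and weights, bounded exponential tilts, and linear maps.

A family *respects symmetry* if every diagonal sign matrix that fixes both true priors also fixes $\bar\pi_\theta$ and $\pi_\theta$ for all $\theta$. The condition is empty when the true priors have no common sign symmetry.

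### 3.2 The likelihood and its information

For $t\in\mathbb R^p$, let $\bar\varphi_t,\varphi_t$ be the row and column scores in direction $t$, and set
$$\bar b(t)=\mathbb E[\nabla\bar\varphi_t\,\bar m^\top],\qquad b(t)=\gamma\mathbb E[\nabla\varphi_t\,m^\top].$$
Let $\bar\beta(t),\beta(t)$ solve
$$\bar\beta=\bar{\mathcal A}\beta+\bar b(t),\qquad\beta=\mathcal A\bar\beta+b(t).\tag{3.2}$$
Lemma A.4 shows that there is exactly one solution. Define
$$I(t,t')=\mathbb E[\bar\varphi_t\bar\varphi_{t'}]+\gamma\mathbb E[\varphi_t\varphi_{t'}]+\operatorname{Tr}\big[\bar b(t)\beta(t')+b(t)\bar\beta(t')\big].\tag{3.3}$$

**Theorem 3.3.** *Suppose Assumption 3.1 holds, and consider a smooth family that respects symmetry. Let $\mathbb P_\theta$ be the law of $Y$, and let $\sqrt n\,\Delta_n$ be its score at $0$.*

*(a) Under $\mathbb P_0$, $\Delta_n$ converges in law to $\mathcal N(0,I)$, and for each $t$,*
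$$\log\frac{d\mathbb P_{t/\sqrt n}}{d\mathbb P_0}=t^\top\Delta_n-\tfrac12I(t,t)+o_P(1).$$

*(b) Write $\bar\varphi_t=\bar\varphi^\perp+\bar e_{\bar A}$ and $\varphi_t=\varphi^\perp+e_A$, where $\bar\varphi^\perp,\varphi^\perp$ are shape scores. Then*
$$I(t,t)=\mathbb E[(\bar\varphi^\perp)^2]+\gamma\mathbb E[(\varphi^\perp)^2]+\mathcal J(\bar A+A^\top),\tag{3.4}$$
*where $\mathcal J(A)$ is the quadratic form (3.3) at the scores $(\bar e_A,0)$. For $k=1$, $\mathcal J(1)$ is given by (1.1) with $\bar\iota=\mathbb E\bar e_1^2$ and $\iota=\mathbb Ee_1^2$.*

The first two terms of (3.4) are the informations of two independent i.i.d. samples. However large the family, the remaining term has rank at most $k^2$.

**Theorem 3.4.** *In the setting of Theorem 3.3, let $\theta$ range over a compact box with $0$ in its interior. Suppose that:*

- *every pair $(\bar\pi_\theta,\pi_\theta)$ satisfies (2.2) and Assumption 3.1(b);*
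- *no $\theta\ne0$ gives the true priors up to a common diagonal sign matrix;*
- *no $t\neq0$ has $\bar\varphi_t=\varphi_t=0$.*

*Then $I\succ0$, and the maximizer of the marginal likelihood satisfies $\sqrt n\,\hat\theta=I^{-1}\Delta_n+o_P(1)$. Twice the maximized log-likelihood ratio converges in law to $\chi^2_p$.*

### 3.3 Efficiency of cross-fitted EB-PCA

Let $\mathcal P$ be a class of priors, possibly nonparametric, that contains $\bar\pi$ and is closed under invertible linear maps. Suppose the $L^2$ closure of the row scores of its smooth families is a linear space. Let $\kappa$ be a shape functional with efficient influence function $\tilde\varphi$ in the row model. This means that $\tilde\varphi$ lies in that closure, and that $\kappa$ has derivative $\mathbb E[\tilde\varphi\bar\varphi_t]$ along every smooth family in $\mathcal P$.

Call $\hat\kappa$ *efficient in the row model* if, for samples of size $r$ and uniformly over $M$ near $Q^{1/2}$,
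$$\hat\kappa=\kappa(\bar\pi)+\frac1r\sum_{i=1}^r\phi_M(x_i)+o_P(r^{-1/2}).\tag{3.5}$$
Here $\phi_M$ has mean zero under $M$, is locally Lipschitz in $(M,x)$ with constant $O(e^{C|x|})$, and satisfies $\phi_{Q^{1/2}}(x)=\tilde\varphi(Q^{1/2}x)$.

**Theorem 3.5.** *Suppose Assumption 3.1 holds.*

*(a) Every regular estimator of $\kappa$ based on $Y$ has asymptotic variance at least $\mathbb E\tilde\varphi^2$, even if $\pi$ is known.*

*(b) Suppose the EB-PCA state evolution converges to $(\bar Q,Q)$, that $\hat\kappa$ is efficient in the row model, and that $\tilde\varphi$ is a polynomial or the score of a smooth family. Then*
$$\sqrt n\,\big(\hat\kappa_{\rm CF}-\kappa(\bar\pi)\big)\to\mathcal N(0,\mathbb E\tilde\varphi^2)$$
*in law as $n\to\infty$, then $T\to\infty$, then $K\to\infty$. The limit is the same under local alternatives along smooth families.*

The condition on state evolution holds in the unique-fixed-point setting of [ZSF22, Proposition 5.7].

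One example is maximum likelihood for the weights of a correctly specified finite mixture. Another is the multivariate kurtosis $\mathbb E(u^\top\mathbb E[uu^\top]^{-1}u)^2$, with the moments of $Mu$ estimated by sample means of Hermite polynomials. This estimator is efficient over all compactly supported priors if the support of $\bar\pi$ has interior. Indeed, a function $g$ orthogonal to all tilt scores has $\mathbb E[g(h)\mid u]$ constant on that support. By analyticity it is constant everywhere, so $g$ is constant.

### 3.4 The signal strength

Take $k=1$. EB-PCA estimates $s$ by inverting the limit of the top singular value. The central limit theorem for that singular value [Ona12] and the delta method give $\sqrt n\log(\hat s/s)$ the asymptotic variance
$$v_0+\frac{2s^2+1+1/\gamma}{2(\gamma s^4-1)},\qquad v_0=\frac{\operatorname{Var}(u^2)+\operatorname{Var}(v^2)/\gamma}{4s^2}.\tag{3.6}$$

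**Corollary 3.6.** *In every rank-one family covered by Theorem 3.4, the maximum likelihood estimator of $\log s$ has asymptotic variance at most*
$$v_0+\frac1{sQ}+\frac1{2s^2Q^2}+\frac1{\gamma s\bar Q}+\frac1{2\gamma s^2\bar Q^2}-\frac1{Q\bar Q}.\tag{3.7}$$
*This bound does not depend on the family, and it is strictly smaller than (3.6).*

## 4 Conclusion

For the shape of the prior, the compound decision models behind EB-PCA contain all of the first-order information in the matrix. Cross-fitting extracts it, with the variance that an i.i.d. analysis would report. For the signal strength, the likelihood improves on the spectrum.

The results concern bounded priors, white Gaussian noise and $\sqrt n$-estimable quantities. We have not proved a global equivalence of experiments. We also do not give a polynomial-time estimator that attains (3.7).

## Appendix A. Proof preliminaries

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and a dot for the corresponding inner products. An event is *overwhelming* if it fails with probability at most $Ce^{-cn}$. Arguments given for rows apply to columns by transposition.

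### A.1 Sample PCs and their signs

Let $\sigma_l$ be the singular values of $Y/\sqrt n$, with unit singular vectors satisfying $Yg_l=\sqrt n\sigma_lf_l$. Choose the common sign of $(f_l,g_l)$ so that $g_l$ has nonnegative inner product with column $l$ of $V$. The first $k$ pairs form the *orientation* $O=(\mathbf F,\mathbf G)$. Given $Y$, it has $2^k$ possible values.

**Lemma A.1.** *There are positive diagonal matrices $\bar M_*,M_*$, smooth in $S$, such that the following holds for $1\le x\le c\sqrt n$ with probability at least $1-Ce^{-cx^2}$. We have $\sigma_{k+1}\le1+\sqrt\gamma+Cx/\sqrt n$, and*
$$\sigma_l^2-\frac{(\gamma s_l^2+1)(s_l^2+1)}{s_l^2}\ \ (l\le k),\qquad\frac{U^\top\mathbf F}{\sqrt n}-\bar M_*,\qquad\frac{V^\top\mathbf G}{\sqrt n}-M_*$$
*are all $O(x/\sqrt n)$. The constants are uniform for bounded supports and for $S$ in compact subsets of the region (b).*

*Proof.* The limits are those of [BN12]; see [ZSF22, Lemma A.3]. By Hoeffding's inequality, we may fix $U,V$ with normalized Gram matrices within $O(x/\sqrt n)$ of their limits.

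Consider the resolvent of the Hermitian dilation of $Z/\sqrt n$ outside the bulk, compressed to the singular vectors of $X$. By rotational invariance, it is within $O_P(n^{-1/2})$ of a diagonal matrix of normalized traces. These traces are within $O_P(1/n)$ of their limits [BS04]. The Woodbury and Cauchy formulas transfer this error to the simple outliers and their projectors. The left and right overlaps have the same sign because the resolvent is definite above the bulk.

Thus the claims hold with probability at least $1/2$. By Gaussian isoperimetry, $Z$ is within distance $x$ of this event with probability at least $1-e^{-x^2/2}$. The Weyl and Wedin inequalities finish the proof. ∎

**Lemma A.2.** *Delete a fixed set $B$ of at most $\varepsilon_0n$ rows, with $\varepsilon_0$ small, and let $O'$ be the orientation of the remaining matrix. On an overwhelming event, $O$ and $O'$ determine each other given $Y$.*

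*Proof.* Given $V$, the vector $g_l'$ is independent of the deleted rows. Hence $|Y_Bg_l'|\le C\sqrt{\varepsilon_0n}$ overwhelmingly, and $g_l'$ is an eigenvector of $Y^\top Y/n$ up to error $C\sqrt{\varepsilon_0}$. By the gaps in Lemma A.1, it is close to $\pm g_l$. Both vectors have overlap bounded below with column $l$ of $V$, so the sign is $+$. ∎

We analyze the experiment $(Y,O)$ and remove $O$ in Appendix C. Write $\langle\cdot\rangle$ for the posterior given $(Y,O)$, and put $\hat U=\langle U\rangle$, $\hat V=\langle V\rangle$. Replica $0$ is the truth, and replicas $1,2,\dots$ are independent posterior draws. All replicas are exchangeable. Their overlaps are
$$\bar R_{ab}=U^{a\top}U^b/n,\qquad R_{ab}=V^{a\top}V^b/n.$$

By Lemma A.2, conditioning on $O'$ in place of $O$ changes the joint law of finitely many replicas by an exponentially small amount in total variation. Every variable below has polynomially bounded moments, so we make this replacement without further comment.

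### A.2 The potential

The function $\mathcal F$ is upper semicontinuous and is finite only on a bounded set, so it has maximizers. For fixed $P$, we have $\frac12\operatorname{Tr}\bar PP-c_{\bar\pi}(\bar P)\le\psi_{\bar\pi}(P)$, with equality at $\bar P=F_{\bar\pi}(P)$. In any case of equality, $P$ attains the supremum defining $c_{\bar\pi}(\bar P)$. Hence $\bar P\preceq F_{\bar\pi}(P)$, with equality if $P\succ0$.

It follows that positive-definite maximizers solve (2.3). So does a maximizer with the largest total trace.

*Proof of Proposition 3.2.* After a change of variables, the potential of $(A\bar\pi,\pi)$ is (3.1) with $\operatorname{Tr}A\bar PA^\top P$ in place of $\operatorname{Tr}\bar PP$. Its maximum $\Phi(A)$ is locally Lipschitz, and $\lambda\mapsto\Phi(\sqrt\lambda A)$ is convex. For almost every $A$, therefore, $\Phi$ is differentiable at $A$ and the latter function has a second-order expansion at $\lambda=1$. Fix such an $A$, and change coordinates so that $A=\mathrm{Id}$ and (2.2) holds. Let $(\bar Q,Q)$ be a maximizer solving (2.3).

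*Weak stability.* The map $\mathcal R\bar{\mathcal R}$ is completely positive. By Perron–Frobenius, it has an eigenvector $x\succeq0$ with eigenvalue $\varrho$. Put
$$\bar Q_\epsilon=F_{\bar\pi}(Q+\epsilon x),\qquad Q_\epsilon=\gamma F_\pi(\bar Q+\epsilon\bar{\mathcal R}x).$$
Using $c_\pi(F_\pi(H))=\frac12\operatorname{Tr}HF_\pi(H)-\psi_\pi(H)$ and (2.3), we get
$$\mathcal F(\bar Q_\epsilon,Q_\epsilon)-\mathcal F(\bar Q,Q)=\tfrac14\epsilon^2(\varrho-1)\,x\cdot\bar{\mathcal R}x+o(\epsilon^2).\tag{A.1}$$
Part (a) gives $\bar\Sigma\succ0$, so $x\cdot\bar{\mathcal R}x>0$ and $\varrho\le1$.

*Positive definiteness.* If $\bar Qa=0$, then $a^\top\bar m=0$, so $QSa=\mathbb E[hu^\top a]=0$. Thus $S\ker\bar Q\subset\ker Q$, and likewise $S\ker Q\subset\ker\bar Q$. Both kernels are therefore $S^2$-invariant. If they are nontrivial, they share a coordinate vector $a$, say the $l$th. Then $\mathbb E[\bar\Sigma]a=\mathbb E[\Sigma]a=s_la$, and Jensen's inequality gives $\mathcal R\bar{\mathcal R}(aa^\top)\succeq\gamma s_l^4aa^\top$. This contradicts $\varrho\le1$.

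*Uniqueness.* Every maximizer $(\bar Q',Q')$ satisfies $Q'\bar Q'=\nabla\Phi(\mathrm{Id})=Q\bar Q$. It is therefore positive definite and solves (2.3). With $D=Q'-Q$, convexity of $\psi_{\bar\pi}$ gives
$$0\le\operatorname{Tr}D(\bar Q'-\bar Q)=-\operatorname{Tr}DQ'^{-1}D\bar Q.$$
Hence $D=0$.

*Strict stability.* We have $\operatorname{Tr}\bar Q_\epsilon Q_\epsilon\ge\operatorname{Tr}\bar QQ+c\epsilon$. If $\varrho=1$, then (A.1) gives, for $\lambda>1$,
$$\Phi(\sqrt\lambda\,\mathrm{Id})\ge\Phi(\mathrm{Id})+\tfrac12(\lambda-1)(\operatorname{Tr}\bar QQ+c\epsilon)-o(\epsilon^2).$$
Taking $\epsilon$ to be an arbitrarily large multiple of $\lambda-1$ contradicts the second-order expansion. ∎

**Remark A.3.** Deleting $\varepsilon n+O(1)$ rows multiplies $\psi_{\bar\pi}$, and hence $F_{\bar\pi}$, $\bar{\mathcal R}$ and $\bar{\mathcal A}$, by $1-\varepsilon$. As $\varepsilon\to0$, the new maximizers converge to $(\bar Q,Q)$. By the implicit function theorem applied to (2.3), the maximizer is unique, stable and smooth in $\varepsilon$ for small $\varepsilon$. Appendices A and B thus apply to these submatrices with the same proofs. If state evolution converges to the maximizer at $\varepsilon=0$, it does so for small $\varepsilon$, because the fixed point is locally attracting.

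### A.3 The linear system

For $\bar\varphi=N_\nu/N$, we have $\nabla\bar\varphi=\int(u-\bar m)\,p(u\mid h)\,\nu(du)$. Also, $\mathbb E[\bar\varphi\bar e_A]$ is the derivative of $\mathbb E\bar\varphi(h+\theta QAu)$ at $\theta=0$. Therefore
$$\bar b=\int\nu(du)\,\mathbb E[(u-\bar m)\bar m^\top\mid u],\qquad\mathbb E[\bar\varphi\bar e_A]=\operatorname{Tr}A^\top Q\bar b.\tag{A.2}$$
In particular, $\bar\varphi$ is a shape score exactly when $\bar b=0$. Since $\bar m$ has Jacobian $\bar\Sigma$, the first formula gives
$$\bar b=A\bar Q+\bar{\mathcal A}(A^\top Q)\qquad\text{when }\bar\varphi=\bar e_A.\tag{A.3}$$

**Lemma A.4.** *The only solution of $\bar x=\bar{\mathcal A}x$, $x=\mathcal A\bar x$ is zero.*

*Proof.* The bilinear form $\operatorname{Tr}x'\bar{\mathcal A}x$ is symmetric. So the solutions form the kernel of
$$\mathcal Q(x,\bar x)=\operatorname{Tr}x\bar{\mathcal A}x+\operatorname{Tr}\bar x\mathcal A\bar x-2\operatorname{Tr}x\bar x.$$
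It suffices to find two subspaces of dimension $k^2$ on which $\mathcal Q$ is positive and negative definite, respectively.

On the pairs $(-A^\top Q,A\bar Q)$, formulas (A.2) and (A.3) give $\mathcal Q=\mathbb E\bar e_A^2+\gamma\mathbb Ee_{A^\top}^2$. If this vanishes, then both second moments are unchanged to first order, so $AS+SA^\top=A^\top S+SA=0$. As the $s_l$ are distinct, $A=0$.

Next split $x=x_++x_-$ into symmetric and antisymmetric parts, and take $\bar x=\bar{\mathcal R}x_+$. We have $\operatorname{Tr}x\bar{\mathcal A}x\le\operatorname{Tr}x\bar{\mathcal R}x$, and similarly for $\mathcal A$. The maps $\bar{\mathcal R}$ and $\mathcal R$ are self-adjoint and positive definite. Hence
$$\mathcal Q\le-(1-\varrho)\,x_+\cdot\bar{\mathcal R}x_+-x_-\cdot\bar{\mathcal R}x_-<0\qquad(x\ne0).\qquad∎$$

## Appendix B. Concentration of the overlaps

### B.1 Exponential concentration

Let $\mathcal Z(\lambda,\bar H,H)$ be the likelihood ratio, against pure noise, of the observations $\sqrt\lambda X+Z$, $U\bar H^{1/2}+Z'$ and $VH^{1/2}+Z''$. Given $(U,V)$, the function $\log\mathcal Z$ is $O(\sqrt n)$-Lipschitz in the noise. Changing one row of $U$ or $V$ changes it by $O(1)$. So for each $\delta>0$, it is overwhelmingly within $\delta n$ of its mean.

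Theorem 1.1 of [CMX22], applied to the block-diagonal matrix $\operatorname{diag}(U,V)$, states that
$$\frac1n\mathbb E\log\mathcal Z\to\max_{\bar P,P\succeq0}\Big\{\mathcal F(\bar P,P)+\tfrac12\operatorname{Tr}\big[(\lambda-1)\bar PP+\bar H\bar P+HP\big]\Big\}.\tag{B.1}$$
Put $J=\operatorname{Tr}\bar QQ$. Since the maximizer of $\mathcal F$ is unique, this limit has gradient $\frac12(J,\bar Q,Q)$ at $(1,0,0)$.

**Lemma B.1.** *For each $\delta>0$, the event $|\bar R_{01}-\bar Q|+|R_{01}-Q|\le\delta$ is overwhelming.*

*Proof.* Call a set $E$ of latent configurations *large* if $\mathbb P(E\mid Y)\ge e^{-c_0n}$, where $c_0$ is sufficiently small given $\delta$.

*Step 1: upper bounds for all large sets.* Let $(\xi,j)$ be one of $(X,J)$, $(Ua,a^\top\bar Qa)$ or $(Va,a^\top Qa)$, for a fixed $a\in\mathbb R^k$. We claim that, overwhelmingly in $Y$, every large $E$ satisfies
$$|\mathbb E[\xi\mid Y,E]|^2\le(j+\delta)n.\tag{B.2}$$

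An additional observation $W=\sqrt\epsilon\,\xi+Z'$ multiplies $\mathcal Z$ by the conditional density $\mathcal L(W)$ of $W$ given $Y$, relative to pure noise. For small $\epsilon$, (B.1) and concentration give $\log\mathcal L\le\frac12\epsilon(j+\delta/2)n$ overwhelmingly. For an overwhelming set of $Y$, this bound remains overwhelming after conditioning on $Y$ and on any large $E$.

Let $\mathcal L_E$ be the corresponding density given $(Y,E)$, so that $\mathcal L_E\le e^{c_0n}\mathcal L$. Relative entropy to a standard Gaussian is at least half the squared norm of the mean. Therefore
$$\tfrac12\epsilon\,|\mathbb E[\xi\mid Y,E]|^2\le\mathbb E[\log\mathcal L_E\mid Y,E]\le\tfrac12\epsilon(j+\delta/2)n+c_0n+o(1),$$
which proves (B.2).

*Step 2: a matching estimator.* Embed $Y$ in the process $Y_\lambda=\lambda X+B_\lambda$, where $B$ is a matrix Brownian motion, and let $X_\lambda=\mathbb E[X\mid Y_\lambda]$. By Itô's formula, the increment of $\log\mathcal Z$ over $[1-\epsilon,1]$ is
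$$\int_{1-\epsilon}^1\big(X_\lambda\cdot X-\tfrac12|X_\lambda|^2\big)\,d\lambda+\int_{1-\epsilon}^1X_\lambda\cdot dB_\lambda.$$
The martingale has quadratic variation $O(n)$. Let $\tilde X$ be the average of $X_\lambda$ over this interval. For small $\epsilon$, (B.1), concentration and Jensen's inequality give, overwhelmingly,
$$2\tilde X\cdot X-|\tilde X|^2\ge(J-\delta)n.$$

The law of $X$ given the path is its law given $Y$. So, overwhelmingly in $Y$, there is a matrix $\tilde X$ for which this inequality fails only on exponentially small posterior mass. Average it over a large set $E$ and use (B.2). The mean $X_E=\mathbb E[X\mid Y,E]$ then satisfies
$$|X_E-\tilde X|^2\le3\delta n,\qquad|X_E|^2\ge(J-2\delta)n.\tag{B.3}$$

*Step 3: the factors.* Overwhelmingly, $\mathbb P(O\mid Y)\ge e^{-c_0n/2}$. By Lemma A.1, outside exponentially small $\langle\cdot\rangle$-mass,
$$|U-X\mathbf GM_*^{-1}|+|V-X^\top\mathbf F\bar M_*^{-1}|\le\sqrt{\delta n}.$$
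By (B.3), the mean of $U$ over any set of $\langle\cdot\rangle$-mass at least $e^{-c_0n/2}$ is therefore within $C\sqrt{\delta n}$ of $\hat U$.

Apply this to half-spaces. For each fixed $n\times k$ matrix $W$ with $|W|\le C\sqrt n$, we get $(U-\hat U)^\top W/n=O(\sqrt\delta)$ outside exponentially small mass. Taking $W=U^1$ and $W=\hat U$ shows that $\bar R_{01}=\hat U^\top\hat U/n+O(\sqrt\delta)$ overwhelmingly. The same holds for $V$.

Since $|\langle X\rangle|^2=n\langle\operatorname{Tr}\bar R_{01}R_{10}\rangle$, (B.3) now gives
$$\operatorname{Tr}\big[(\hat U^\top\hat U/n)(\hat V^\top\hat V/n)\big]\ge J-C\sqrt\delta.$$
Applying (B.2) on a finite net of unit vectors $a$ gives $\hat U^\top\hat U/n\preceq\bar Q+C\delta\,\mathrm{Id}$ and $\hat V^\top\hat V/n\preceq Q+C\delta\,\mathrm{Id}$. As $\bar Q,Q\succ0$, these two matrices must be within $O(\sqrt\delta)$ of $\bar Q$ and $Q$. ∎

### B.2 Removing one row

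Delete a row $y$ of $Y$, and mark the remaining system with a superscript $-$. Put
$$\ell(V,u)=\exp\Big(\frac{y^\top Vu}{\sqrt n}-\frac{|Vu|^2}{2n}\Big),\qquad\ell_*(\nu)=\int\langle\ell(V,u)\rangle^-\,\nu(du).$$
For matrices $V^0,\dots,V^r$ and vectors $u^0,\dots,u^r$, all with bounded entries, define
$$\mathcal K=\mathbb E_z\prod_{c=1}^r\frac{\ell(V^c,u^c)}{\ell_*(\bar\pi)},\qquad y=\frac{V^0u^0}{\sqrt n}+z.$$
Let $f$ be a function of the replicas in the remaining system, and $\chi$ a function of their deleted rows $u^c$. Bayes's rule gives
$$\mathbb E[f\chi]=\mathbb E^-\Big[f\int\chi\,\mathcal K\prod_{c=0}^r\bar\pi(du^c)\Big].\tag{B.4}$$

In either system, decompose $R_{ab}-Q=\alpha+\beta_a+\beta_b^\top+\zeta_{ab}$, where
$$\alpha=\frac{\hat V^\top\hat V}n-Q,\qquad\beta_a=\frac{(V^a-\hat V)^\top\hat V}n,\qquad\zeta_{ab}=\frac{(V^a-\hat V)^\top(V^b-\hat V)}n.$$
Define $\bar\alpha,\bar\beta_a,\bar\zeta_{ab}$ from $U$ in the same way. Let $\rho^2$ be the sum of $|R_{ab}-Q|^2$ over distinct pairs among $V^0,\dots,V^r$ and two further replicas, averaged over the latter two.

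**Lemma B.2.** *We have $c\le\mathcal K\le C$. With $h=Qu^0+Q^{1/2}z$ and $\delta^a=u^a-\bar m(h)$,*
$$\mathcal K=\mathbb E_h\Big[(1+\mathcal H)\prod_{c=1}^rp(u^c\mid h)\Big]+O(\rho^2),$$
$$\mathcal H=\sum_{a<b}\delta^{a\top}\alpha\,\delta^b+\sum_{a\ne b}u^{a\top}\beta_a\delta^b+\sum_{a<b}u^{a\top}\zeta_{ab}u^b.$$
*Indices run from $0$ to $r$, and overlaps refer to the remaining system. The error bound persists after any fixed number of derivatives in the $u^c$.*

*Proof.* By the Jensen and Hölder inequalities, fixed products of positive or negative powers of $\ell$ and $\ell_*(\bar\pi)$ have bounded $\mathbb E_z$-expectation. This gives the first claim.

Replace every $V$, including those inside $\ell_*$, by the matrix that stacks $\sqrt\tau\,V$ on top of $\sqrt{(1-\tau)n}\,Q^{1/2}$. The overlaps become $Q+\tau(R_{ab}-Q)$. At $\tau=0$, the kernel is $\mathbb E_h\prod_cp(u^c\mid h)$. By Gaussian integration by parts, its derivative in $\tau$ is obtained by inserting the factor
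$$\sum_{0\le a<b\le r}q_{ab}-r\sum_{a=0}^rq_{a,r+1}+\frac{r(r+1)}2q_{r+1,r+2},\qquad q_{ab}=u^{a\top}(R_{ab}-Q)u^b.$$
The two new replicas are averaged with weights $\ell/\ell_*(\bar\pi)$. The terms $q_{aa}$ cancel against the derivatives of $|Vu|^2/2n$.

At $\tau=0$, the new $V$'s average to $\hat V$ and the new $u$'s to $\bar m(h)$. Substituting the decomposition of $R_{ab}-Q$ gives $\mathcal H$. Applying the derivative formula a second time bounds the second derivative by $C\rho^2$. Derivatives in $u^c$ only insert polynomials in Gaussian variables with bounded means and variances. ∎

When the main term is integrated against $\prod_c\bar\pi(du^c)$, the $u^c$ become i.i.d. posterior draws given $h$. The $\delta^c$ are then centered with covariance $\bar\Sigma$.

Let $a',b'$ index two replicas on which $f$ does not depend. Averaging over $V^{a'}$ and $V^{b'}$ removes every $\beta$ and $\zeta$ that carries one of these indices. We obtain the following.

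| $\chi$ | Average over rows and over $a',b'$ | $\mathbb E[\chi\mathcal H]$ |
|---|---|---|
| $(u^a-u^{a'})(u^b-u^{b'})^\top$ | $\bar\zeta_{ab}$ | $\bar{\mathcal R}\zeta_{ab}$ |
| $(u^a-u^{a'})u^{b'\top}$ | $\bar\beta_a$ | $\bar{\mathcal A}\beta_a$ plus terms linear in $\zeta$ |
| $u^{a'}u^{b'\top}-\bar Q$ | $\bar\alpha$ | $\bar{\mathcal R}\alpha$ plus terms linear in $\beta,\zeta$ |

The first $\chi$ is odd under each of the swaps $a\leftrightarrow a'$ and $b\leftrightarrow b'$. Every part of $\mathcal H$ except the one containing $\zeta_{ab}$ is invariant under at least one of them.

The second $\chi$ is odd under $a\leftrightarrow a'$, which removes $\alpha$ and all $\beta_c$ with $c\ne a$. The term $u^{a\top}\beta_a\delta^{b'}$ contributes $\mathbb E[\bar\Sigma\beta_a\bar\Sigma]$, and $u^{a\top}\beta_a\delta^{a'}$ contributes $-\mathbb E[\bar\Sigma\beta_a^\top\bar m\bar m^\top]$.

For the third $\chi$, only the pair $(a',b')$ contributes to the $\alpha$ term. In all three cases $\mathbb E\chi=0$, by (2.3).

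### B.3 The optimal rate

**Proposition B.3.** *We have $\eta:=\mathbb E|\bar R_{01}-\bar Q|^2+\mathbb E|R_{01}-Q|^2=O(1/n)$.*

*Proof.* Let $f$ be an entry of $\bar R_{01}-\bar Q$ or $R_{01}-Q$. Dropping one row's contribution changes $f$ by $O(1/n)$. Since $\mathcal K\ge c$, Lemma B.1 gives
$$\mathbb E^-[|f|\rho^2]=o(\eta)+O(1/n).$$
Write $\approx$ for equality up to an error of this size. By (B.4) with $\chi=1$, we have $\mathbb E^-[f(R_{ab}-Q)]\approx\mathbb E[f(R_{ab}-Q)]$.

Exchangeability of the rows, the first line of the table, and their column analogues give
$$\mathbb E[f\bar\zeta_{01}]\approx\bar{\mathcal R}\,\mathbb E[f\zeta_{01}],\qquad\mathbb E[f\zeta_{01}]\approx\mathcal R\,\mathbb E[f\bar\zeta_{01}].$$
As $\varrho<1$, both expectations are $\approx0$. The second line and Lemma A.4 then give $\mathbb E[f\beta_a]\approx\mathbb E[f\bar\beta_a]\approx0$. The third line gives the same for $\alpha$ and $\bar\alpha$.

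Adding the parts and summing over the entries $f$ yields $\eta=o(\eta)+O(1/n)$. ∎

Since $\rho$ is bounded and $\mathcal K\ge c$, it follows that in the remaining system
$$\|\rho^2\|_{L^{3/2}}=O(n^{-2/3}).\tag{B.5}$$

## Appendix C. Analysis of the likelihood

### C.1 Proof of Theorem 3.3

Let $\Lambda_t$ be the likelihood ratio of the labels and $Y$ together, at $\theta=t/\sqrt n$ against $0$. It is the product of the label density ratios and a Gaussian factor whose mean shift has norm $O(|t|)$. For bounded $t$, all moments of $\Lambda_t$ and of its first two derivatives are bounded uniformly in $n$.

Define $O$ from the labels using their values at $\theta=0$. Then $L_t=\langle\Lambda_t\rangle$ is the likelihood ratio of $(Y,O)$. We first show that
$$\mathcal M(t_0,\dots,t_r):=\mathbb E\prod_{c=0}^rL_{t_c}\to\exp\sum_{a<b}I(t_a,t_b).\tag{C.1}$$

*Step 1: the response of the overlaps.* Let $f$ be the product over $c$ of $\Lambda_{t_c}$ evaluated at replica $c$, so that $\mathcal M=\mathbb Ef$. Form $U^c,V^c$ from the labels at parameter $t_c/\sqrt n$, and let $\bar\pi_c$ be the corresponding prior. Any further replicas have parameter $0$.

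The factor of $\Lambda_t$ that belongs to the deleted row is its label density ratio times the ratio of the new and old values of $\ell$. Hence (B.4) holds with $\bar\pi_c$ in place of $\bar\pi$, and with the analogous product $f^-$ on the right side. The parameter shift moves the overlaps by $O(n^{-1/2})$. So (B.5) and Hölder's inequality give
$$\mathbb E^-[f^-\rho^2]=O(n^{-2/3}),\qquad\mathbb E^-[f^-\rho]=O(n^{-1/3}).$$
Taking $\chi=1$ shows that $\mathbb E^-f^-=\mathcal M+O(n^{-1/3})$. It also shows that $\mathbb E^-[f^-(R_{ab}-Q)]$ and $\mathbb E[f(R_{ab}-Q)]$ differ by $O(n^{-2/3})$.

Now use the first two lines of the table. In the term containing $\mathcal H$, replacing $\bar\pi_c$ by $\bar\pi$ costs $O(n^{-5/6})$. Let $\bar m_c$ be the posterior mean under $\bar\pi_c$, which has the expansion $\bar m+n^{-1/2}\nabla\bar\varphi_{t_c}+O(e^{C|h|}/n)$. The leading terms for the two choices of $\chi$ are
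$$\mathbb E\Big[(\bar m_a-\bar m)(\bar m_b-\bar m)^\top\prod_c\frac{N_{\bar\pi_c}}N\Big]=O(1/n),$$
$$\mathbb E\Big[(\bar m_a-\bar m)\bar m^\top\prod_c\frac{N_{\bar\pi_c}}N\Big]=\frac{\bar b(t_a)}{\sqrt n}+O(1/n).$$
Solving the row and column equations in the same order as before gives
$$\mathbb E[f\zeta_{ab}]=O(n^{-2/3}),\qquad\sqrt n\,\mathbb E[f\beta_a]=\mathcal M\,\beta(t_a)+o(1),\tag{C.2}$$
and the same formulas with bars.

*Step 2: a differential equation.* Replace $t_0$ by $\tau t_0$ with $\tau\in[0,1]$. Then $\mathcal M$ is the expectation of $\prod_{c\ge1}L_{t_c}$ under the parameter $\tau t_0/\sqrt n$. Its derivative in $\tau$ is a sum with one term for the prior of each row and each column.

Let $\nu$ be the derivative of $\bar\pi_\theta$ in direction $t_0$ at this parameter. The rows contribute
$$\sqrt n\;\mathbb E^-\Big[f^-\int\mathcal K\,\nu(du^0)\prod_{c\ge1}\bar\pi_c(du^c)\Big].$$
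Apply Lemma B.2. Since $\nu(1)=0$, the leading term of the integral is
$$\mathbb E\Big[\frac{N_\nu}N\prod_{c\ge1}\frac{N_{\bar\pi_c}}N\Big]=\frac1{\sqrt n}\sum_{c\ge1}\mathbb E[\bar\varphi_{t_0}\bar\varphi_{t_c}]+O(1/n).$$
In $\mathcal H$, integrating over $u^1,\dots,u^r$ leaves $\sum_{c\ge1}\bar m^\top\beta_c\delta^0$ and terms linear in $\zeta$. By (A.2), the former integrates to $\sum_{c\ge1}\operatorname{Tr}\bar b(t_0)\beta_c$.

Use (C.2) and add the columns. Uniformly in $\tau$,
$$\frac{d\mathcal M}{d\tau}=\mathcal M\sum_{c\ge1}I(t_0,t_c)+o(1).$$
Induction on $r$ proves (C.1). Since $\mathcal M$ is symmetric and $\mathcal M(t,t)\ge1$, the form $I$ is symmetric and positive semidefinite.

*Step 3: from moments to LAN.* Let $\Delta=\nabla L_t|_{t=0}$. In every $L^q$, we have $(L_{\epsilon t}-1)/\epsilon=t^\top\Delta+O(\epsilon)$ uniformly in $n$. By (C.1), all joint moments of $(\Delta,L_t)$ therefore converge to those of $(G,g(G))$, where $G\sim\mathcal N(0,I)$ and $g(x)=e^{t^\top x-I(t,t)/2}$.

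In particular, $\Delta$ converges in law to $G$. For the Taylor polynomials $g_j$ of $g$,
$$\mathbb E(L_t-g_j(\Delta))^2\to\mathbb E(g(G)-g_j(G))^2,$$
and the right side vanishes as $j\to\infty$. Thus $L_t=g(\Delta)+o_P(1)$. This is LAN for $(Y,O)$, and it did not use the symmetry condition.

*Step 4: removing the orientation.* Let $\mathbb G$ be the group of sign matrices that fix both priors. By [ZSF22, Proposition 5.2], the empirical laws of the rows of $\sqrt n\mathbf F$ and $\sqrt d\mathbf G$ converge to Gaussian convolutions of diagonal rescalings of the priors. A sign change preserves both limits exactly when it lies in $\mathbb G$. So the orbit $O\mathbb G$ equals a function of $Y$ with probability tending to one.

The family respects symmetry, so the law of $(Y,O)$ under $t/\sqrt n$ is $\mathbb G$-invariant up to $o(1)$ in total variation. The invariance would be exact if $O$ were defined from the shifted $V$, and the two definitions agree overwhelmingly. Hence $L_t$ is within $o_P(1)$ of a function of $Y$.

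Its moments are bounded, so $L_t-\mathbb E[L_t\mid Y]\to0$ in $L^2$. Taking difference quotients gives $\Delta-\Delta_n\to0$. This proves (a).

*Step 5: the splitting.* Shape scores have $\bar b=b=0$, so they contribute only the first two terms of (3.4). The family $(e^{\theta A^\top}u,e^{-\theta A}v)$ leaves the law of $(Y,O)$ unchanged. Its scores $(\bar e_{A^\top},-e_A)$ therefore lie in the kernel of $I$, and (3.4) follows.

For $k=1$, (A.2) and (A.3) give $\bar{\mathcal A}=(\bar\iota-J)/Q^2$ and $\mathcal A=(\gamma\iota-J)/\bar Q^2$. The scores $(\bar e_1,0)$ have $\bar b=\bar\iota/Q$ and $b=0$. Hence
$$\mathcal J(1)=\bar\iota+\frac{\mathcal A\,\bar b^2}{1-\mathcal A\bar{\mathcal A}}=\Big(\frac1{\bar\iota}+\frac1{\gamma\iota}-\frac1J\Big)^{-1}.\qquad∎$$

### C.2 Proof of Theorem 3.4

We first construct tests. By rotational invariance, as in the proof of [ZSF22, Proposition 5.2], we can write $\sqrt n\mathbf F=UA_1+Z'A_2$ with $Z'$ standard Gaussian and independent of $U$. By Lemma A.1, the random matrices $A_1,A_2$ are within $O(x/\sqrt n)$ of positive diagonal limits, except with probability $Ce^{-cx^2}$. The same holds for $\mathbf G$.

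Let $\hat\mu$ collect $\sigma_1,\dots,\sigma_k$ and the empirical moments, up to degree $r$, of the rows of $\sqrt n\mathbf F$ and $\sqrt d\mathbf G$. Then there is a smooth function $\mu(\theta)$ such that, for every $q$,
$$\sup_\theta\mathbb P_\theta\big(|\hat\mu-\mu(\theta)|>x/\sqrt n\big)\le C_qx^{-q},\qquad1\le x\le C\sqrt n.$$
The vector $\mu(\theta)$ smoothly determines $S$ and the prior moments up to degree $r$.

For large $r$, the derivative of $\mu$ at $0$ is injective. Identifiability, compactness and the symmetry condition then give, after increasing $r$,
$$\min_D|D\mu(\theta)-\mu(0)|\ge c|\theta|,$$
where sign matrices $D$ act on moments in the natural way. The statistic $\min_D|D\hat\mu-\mu(0)|$ depends only on $Y$. Thresholding it gives events $E_x$ such that $\mathbb P_0(E_x^c)$ and $\sup_{|t|\ge x}\mathbb P_{t/\sqrt n}(E_x)$ decay faster than any power of $x$, uniformly in $n$. By LAN, this rules out a null vector of $I$.

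Now let $L_t$ be the likelihood ratio of $Y$, and put $g=L_t^{1/(2p)}$. On a unit cube, the Gagliardo–Nirenberg inequality gives
$$\sup L_t\le C\Big(\int L_t\,dt\Big)^{1/2}\Big(\int(g^{2p}+|\nabla g|^{2p})\,dt\Big)^{1/2}.$$
The last integral has bounded expectation, because the score of $Y$ is a conditional expectation of the complete-data score. If the cube is at distance $x$ from the origin, the first integral has expectation $\int\mathbb P_{t/\sqrt n}(E_x)\,dt$ on the event $E_x$.

Thus $\mathbb P_0(\sup L_t\ge1)$ over that cube decays faster than any power of $x$. Summing over cubes shows that $\sqrt n\hat\theta$ is tight. The same gradient bound and Morrey's inequality make $g$ equicontinuous in probability. So the LAN expansion is uniform on compact sets, and both conclusions follow by maximizing it. ∎

### C.3 Proof of Corollary 3.6

We have $\log s=\frac12\log\mathbb Eu^2+\frac12\log\mathbb Ev^2$. In the row model, the first summand has influence function $\bar\omega=(h^2-\mathbb Eh^2)/(2sQ^2)$, and $\mathbb E[\bar\omega\bar e_1]=1$. Define $\omega$ similarly for columns. In the notation of (3.4), the derivative of $\log s$ is
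$$\mathbb E[\bar\omega\bar\varphi^\perp]+\mathbb E[\omega\varphi^\perp]+\bar A+A.$$
By Cauchy–Schwarz, its square is at most $I(t,t)$ times
$$\Big(\mathbb E\bar\omega^2-\frac1{\bar\iota}\Big)+\frac1\gamma\Big(\mathbb E\omega^2-\frac1\iota\Big)+\frac1{\mathcal J(1)}=\mathbb E\bar\omega^2+\frac{\mathbb E\omega^2}\gamma-\frac1{Q\bar Q}.$$
Since $\operatorname{Var}(h^2)=Q^4\operatorname{Var}(u^2)+4Q^3s+2Q^2$, this equals (3.7). Theorem 3.4 and the delta method give the variance bound.

Write (3.7) as $v_0+W(a,b)$, where $a=1/Q$, $b=1/\bar Q$ and $W$ is quadratic. The priors are not Gaussian, so their posterior means strictly improve on linear estimators. By (2.3), this says
$$b<\frac1s+\frac a{s^2},\qquad a<\frac1{\gamma s}+\frac b{\gamma s^2}.$$
Equivalently, both partial derivatives of $W$ are positive at $(a,b)$. Since $\gamma s^4>1$, the inequalities also give $a<a_0$ and $b<b_0$, where
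$$(a_0,b_0)=\frac{(s^3+s,\ \gamma s^3+s)}{\gamma s^4-1}$$
is the critical point of $W$. Therefore
$$W(a_0,b_0)-W(a,b)=\tfrac12\nabla W(a,b)\cdot(a_0-a,\,b_0-b)>0.$$
Substitution shows that $v_0+W(a_0,b_0)$ is (3.6). ∎

## Appendix D. Analysis of cross-fitting

Put $\varepsilon=1/K$. For a union $\sigma$ of at most two folds, a superscript $\sigma$ denotes the system with those rows deleted. We pad $\hat U^\sigma$ with zeros. By Remark A.3, $Q^\sigma=Q+O(\varepsilon)$ and $\bar Q^\sigma=\bar Q+O(\varepsilon)$. In this appendix, bounds involving $\varepsilon$ hold up to terms that vanish as $n\to\infty$.

### D.1 The exact score as a sum over rows

Fix a centered shape score $N_\nu/N$. For $Q'$ near $Q$, subtract from $\nu$ the derivative of a linear map so that it gives a shape score $\varphi(h;Q')$ at $Q'$. The kernel of $A\mapsto\bar e_A$ does not depend on $Q'$, so this can be done smoothly. All derivatives of $\varphi$ grow at most exponentially in $h$.

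Let $\nu^\sigma$ be the resulting distribution at $Q^\sigma$. For a row $i\notin\sigma$, apply Appendix B.2 with $y=y_i$ and define
$$\xi_i^\sigma=\frac{\int\ell(V,u)\,\nu^\sigma(du)}{\int\ell(V,u)\,\bar\pi(du)},\qquad g_i^\sigma=\frac{\ell_*(\nu^\sigma)}{\ell_*(\bar\pi)}=\langle\xi_i^\sigma\rangle^\sigma.$$
Given $V$, the $\xi_i^\sigma$ are independent and centered, with bounded moments. For any row $i$, also put $h_i^\sigma=(\hat V^{\sigma\cup\{i\}})^\top y_i/\sqrt n$.

**Lemma D.1.** *Let $i\notin\sigma$.*

*(a) In $L^2$, $g_i^\sigma-\varphi(h_i^\sigma;Q^\sigma)\to0$ and $\hat u_i^\sigma-\bar m(h_i^\sigma;Q^\sigma)\to0$.*

*(b) If $W$ depends only on $V$ and on rows other than $i$, then $|\mathbb E[g_i^\sigma W]|\le Cn^{-2/3}\|W\|_{L^3}$.*

*Proof.* A Gaussian integral gives
$$\mathbb E_z[\ell(V^1,u)\ell(V^2,u')]=\exp\big(u^\top R_{10}u^0+u'^\top R_{20}u^0+u^\top R_{12}u'\big).$$
The same formula holds with either replica replaced by the posterior mean $\hat V$ of the remaining system. All the overlaps tend to $Q^\sigma$. Hence $\langle\ell(V,u)\rangle^--\ell(\hat V,u)\to0$ in $L^2$, together with its derivatives in $u$. Taking ratios proves (a), since the denominators have bounded negative moments.

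For (b), the conditional mean of $g_i^\sigma$ is $\int\langle\mathcal K\rangle^-\,\bar\pi(du^0)\,\nu^\sigma(du^1)$ with $r=1$. Its leading term is $\nu^\sigma(1)=0$. Averaging over $V^1$ removes $\beta_1$ and $\zeta_{01}$ from $\mathcal H$. What remains is
$$\mathbb E[\delta^{0\top}\alpha\nabla\varphi]+\mathbb E[\bar m^\top\beta_0\nabla\varphi]=\operatorname{Tr}\beta_0\bar b=0,$$
because $\varphi$ is a shape score. So the conditional mean is $O(\rho^2)$, and (B.5) applies. ∎

### D.2 Deleting two folds

Fix distinct folds $B,B'$. For a quantity indexed by $\sigma$, write
$$\mathsf Dx=x^\emptyset-x^B-x^{B'}+x^{B\cup B'}.$$

**Lemma D.2.** *With $\varphi_i^\sigma=\varphi(h_i^\sigma;Q^\sigma)$,*
$$\mathbb E(\varphi_i^\emptyset-\varphi_i^B)^2=O(\varepsilon),\qquad\mathbb E(\mathsf D\varphi_i)^2=O(\varepsilon^{3/2}).$$

*Proof.* By Lemma B.1, $V^\top\hat V^\sigma/n$ and $\hat V^{\sigma\top}\hat V^\sigma/n$ tend to $Q^\sigma$. Conditioning the first of these on the full data gives $\hat V^{\emptyset\top}\hat V^\sigma/n\to Q^\sigma$. In the same way, deleting one more row or column changes the posterior means by $o(\sqrt n)$ in $L^2$. Set
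$$\Xi=\mathbb E[(\mathsf D\hat V)^\top\mathsf D\hat V]/n,\qquad\bar\Xi=\mathbb E[(\mathsf D\hat U)^\top\mathsf D\hat U]/n.$$
Both are $O(\varepsilon)$.

Given $V$, the other rows and $u_i$, the vectors $h_i^\sigma$ are jointly Gaussian. By the limits above, each $h_i^\emptyset-h_i^\sigma$ is $O(\sqrt\varepsilon)$ in every $L^q$. The mean of $\mathsf Dh_i$ and its covariance with $h_i^\emptyset$ are both $O(\varepsilon)$. Hence $\mathsf Dh_i=w+O(\varepsilon)$, where $w$ is conditionally centered and independent of $(u_i,h_i^\emptyset)$, and $\mathbb Eww^\top\preceq\Xi+o(1)$. Taylor expansion gives, in $L^2$,
$$\mathsf D\varphi_i=\nabla\varphi(h_i^\emptyset;Q)^\top w+O(\varepsilon).\tag{D.1}$$

For $i\notin B\cup B'$, the same expansion and Lemma D.1(a) give $\mathsf D\hat u_i=\bar\Sigma(h_i^\emptyset)w+O(\varepsilon)$. For the remaining $2\varepsilon n$ rows, $\mathsf D\hat u_i$ is a first difference and has size $O(\sqrt\varepsilon)$. Summing over rows, and repeating the argument for columns, we obtain
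$$\bar\Xi\preceq\bar{\mathcal R}\Xi+C\varepsilon^{3/2}\mathrm{Id},\qquad\Xi\preceq\mathcal R\bar\Xi+C\varepsilon^{3/2}\mathrm{Id}.$$
These maps preserve the semidefinite order, and $\varrho<1$. Iterating gives $\Xi=O(\varepsilon^{3/2})$, and (D.1) completes the proof. ∎

### D.3 Comparison with the held-out score

For $\sigma\in\{\emptyset,B'\}$, define
$$\Gamma_B^\sigma=\frac1{\sqrt n}\sum_{i\in B}g_i^\sigma,\qquad\Psi_B^\sigma=\frac1{\sqrt n}\sum_{i\in B}\Big(\varphi_i^{\sigma\cup B}-\mathbb E\big[\varphi_i^{\sigma\cup B}\,\big|\,V,\text{ rows outside }B\big]\Big).$$
Both have bounded moments. Put $\Gamma(\varphi)=\sum_B\Gamma_B^\emptyset$. If $\nu$ is the derivative of a smooth family with $\pi$ fixed, then $\Gamma(\varphi)$ is the normalized score of $(Y,O)$.

**Proposition D.3.** *We have $\mathbb E\Gamma(\varphi)^2\to\mathbb E\varphi^2$ and*
$$\limsup_{n\to\infty}\ \mathbb E\Big(\Gamma(\varphi)-\sum_B\Psi_B^\emptyset\Big)^2\le CK^{-1/2}.$$

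*Proof.* Fix $B$, and consider the inner product of any two of $\Gamma_B^\emptyset,\Gamma_B^{B'},\Psi_B^\emptyset,\Psi_B^{B'}$. We claim that pairs of distinct rows contribute $o(1)$ in total.

- For two $\Psi$'s, distinct summands are conditionally independent and centered.
- For a $\Gamma$ and a $\Psi$, the summands of $\Psi$ other than the $i$th do not involve row $i$. Lemma D.1(b) bounds the total by $C\sqrt n\cdot n^{-2/3}$.
- For two $\Gamma$'s, the systems are nested. By the tower property, we may replace $g$ by $\xi$ in the system with more data. Lemma D.1(b) then applies again, and the tower property restores the diagonal terms.

The last argument, applied to all rows, gives the first assertion.

Let $r_B^\sigma=\Gamma_B^\sigma-\Psi_B^\sigma$ and $r_B=r_B^\emptyset$. The claim and Lemmas D.1(a) and D.2 give
$$\mathbb Er_B^2=O(\varepsilon^2),\qquad\mathbb E(r_B-r_B^{B'})^2=O(\varepsilon^{5/2}).$$

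The variable $r_B^{B'}$ does not involve the rows in $B'$. By conditional centering and Lemma D.1(b), it is asymptotically orthogonal to both $r_{B'}$ and $r_{B'}^B$. The same holds with $B$ and $B'$ exchanged. Therefore
$$\mathbb E[r_Br_{B'}]=\mathbb E\big[(r_B-r_B^{B'})(r_{B'}-r_{B'}^B)\big]+o(1)=O(\varepsilon^{5/2}).$$
Summing over folds gives $K\cdot O(\varepsilon^2)+K^2\cdot O(\varepsilon^{5/2})=O(K^{-1/2})$. ∎

### D.4 Proof of Theorem 3.5

Since $\kappa$ is invariant under linear maps, $\tilde\varphi$ is orthogonal to every $\bar e_A$. Composing smooth families with linear maps, we can therefore approximate $\tilde\varphi$ in $L^2$ by shape scores $\varphi_j$ of smooth families in $\mathcal P$.

Along the $j$th family, $(Y,O)$ is LAN with information $\mathbb E\varphi_j^2$, and $\kappa$ has derivative $\mathbb E[\tilde\varphi\varphi_j]$. The convolution theorem [vdV98, Chapter 8] gives the variance bound $\mathbb E[\tilde\varphi\varphi_j]^2/\mathbb E\varphi_j^2$. This tends to $\mathbb E\tilde\varphi^2$, which proves (a).

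For (b), note that $\tilde\varphi$ has the form $N_\nu/N$. If $\tilde\varphi$ is a polynomial, take
$$\nu(f)=\int e^{-u^\top Qu/2}\,\tilde\varphi(\nabla_u)\big[f(u)e^{u^\top Qu/2}\big]\,\bar\pi(du).$$
By Proposition D.3, $\mathbb E(\Gamma(\tilde\varphi)-\Gamma(\varphi_j))^2\to\mathbb E(\tilde\varphi-\varphi_j)^2$. Each $\Gamma(\varphi_j)$ is asymptotically normal, so $\Gamma(\tilde\varphi)$ converges in law to $\mathcal N(0,\mathbb E\tilde\varphi^2)$.

It remains to compare Algorithm 1 with $\sum_B\Psi_B^\emptyset$. Fix a large $K$. The algorithm does not depend on the signs of the sample PCs or on the basis $W_B$, so we may take the PCs to be correctly oriented.

By [ZSF22, Corollary 5.5], the loss of each EB-PCA iterate converges to the compound decision Bayes risk given by state evolution. The iterates are bounded, so the same holds for their risk. By Remark A.3 and Lemma B.1, this limit converges as $T\to\infty$ to the limiting risk of $\hat V^B$. By Pythagoras, the output $\tilde V$ of EB-PCA, rescaled to our normalization, satisfies
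$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb E|\tilde V-\hat V^B|^2/n=0.$$

Take $W_B=\tilde V(\tilde V^\top\tilde V)^{-1/2}$. In this limit, $M_B\to(Q^B)^{1/2}$ and $(Q^B)^{1/2}x_i-h_i^B\to0$ in probability. By (3.5),
$$\sqrt n(\hat\kappa_{\rm CF}-\kappa)=\sum_B\frac1{\sqrt n}\sum_{i\in B}\phi_{M_B}(x_i)+o_P(1).$$

The term for fold $B$ differs from $\Psi_B^\emptyset$ by a conditionally centered i.i.d. sum. Since $Q^B=Q+O(\varepsilon)$, the Lipschitz condition bounds its conditional variance by $O(\varepsilon^3)$ in the limit. The total over folds is $O_P(\varepsilon^{1/2})$. Proposition D.3 now gives
$$\sqrt n(\hat\kappa_{\rm CF}-\kappa)-\Gamma(\tilde\varphi)\to0$$
in probability, in the stated order of limits.

By contiguity, this also holds under local alternatives. By (3.3), the limiting covariance of $\Gamma(\tilde\varphi)$ with the score in direction $t$ is $\mathbb E[\tilde\varphi\bar\varphi_t]$, which is the derivative of $\kappa$. Le Cam's third lemma completes the proof. ∎
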